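\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{The Optimal Dimension in the $L_2$-$L_1$ Johnson-Lindenstrauss Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
Consider a random linear map from $p$-dimensional Euclidean space to $k$-dimensional $L_1$ space that preserves each distance within a factor of $1\pm\epsilon$ with probability $1-\delta$. Let $N=\epsilon^{-2}\ln(1/\delta)$. A bound of Rojo and Nguyen shows that a Gaussian matrix achieves this with $k\sim(\pi-2)N$. We determine how far that bound can be improved by any random matrix. If $\epsilon,\delta\to0$ and $\ln(1/\delta)=o(\epsilon p)$, the smallest possible $k$ is asymptotic to
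\[
\max\Big\{(\pi-2)\frac{Np}{N+p},\ (\pi-3)N\Big\},
\]
and a block of a random orthogonal matrix attains it. For fixed $\epsilon$ and large $p$ we find the exact coefficient of $\ln(1/\delta)$, and a rescaled Gaussian matrix attains it. For all $k\le p$, random orthonormal columns are exactly minimax among unbiased projections, for every convex loss.
\end{quote}

\section{Introduction}

Random Projection (RP) replaces an $n\times p$ data matrix $X$ by $X\Gamma$, where $\Gamma$ is a $p\times k$ random matrix drawn without looking at the data. The cost of all later computations grows with $k$, so one wants the smallest $k$ at which distances can still be trusted. By the Johnson-Lindenstrauss (JL) Lemma \citep{JL}, a dimension of order $\epsilon^{-2}\ln(1/\delta)$ preserves any given Euclidean distance within a factor of $1\pm\epsilon$ with probability $1-\delta$. For $n$ points, one takes $\delta$ of order $n^{-2}$ or smaller.

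When the projected points are also compared in the Euclidean norm ($L_2$-$L_2$ RP), the limits of the method are known. Kane, Meka and Nelson \citep{KMN} and Jayram and Woodruff \citep{JW} proved that this order is necessary for large $p$. Burr, Gao and Knoll \citep{BGK} showed that the best constant is $4$ for squared distances, which corresponds to $1$ for distances. Skorski \citep{Skorski} found the smallest failure probability for given $k$ and $p$.

Less is known when the projected points are compared in the $L_1$ norm ($L_2$-$L_1$ RP). Ailon and Chazelle \citep{AC} and Matou\v{s}ek \citep{Matousek} gave fast and sparse constructions with unspecified constants. Rojo and Nguyen \citep{RN} gave an explicit bound for Gaussian matrices, whose constant tends to $\pi-2$ as $\epsilon\to0$. The work of Lin \textit{et al.} \citep{Lin} on orthogonal Monte Carlo shows that orthogonalizing independent directions can only decrease the relevant moment generating function. This compares two constructions and does not exclude a better third one. As for lower bounds, the argument of \citep{KMN,BGK} uses only the homogeneity of the target norm, so it also applies to $L_1$. However, it measures only the information lost in the kernel of the matrix. It yields the constant $1$ for large $p$, and it yields nothing when $k\ge p$. We know of no earlier lower bound with the sharp constant for $L_2$-$L_1$ RP.

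The following notation is used. The Euclidean norm is $\norm{\cdot}$ and the $L_1$ norm is $\norm{\cdot}_1$. The operator and Hilbert-Schmidt norms are $\norm{\cdot}_{op}$ and $\norm{\cdot}_{HS}$, and $\norm{Y}_{L_q}=(E|Y|^q)^{1/q}$. The variables $Z,Z_1,Z_2,\dots$ are independent standard Gaussians with density $\phi$ and distribution function $\Phi$, and $\mu=E|Z|=\sqrt{2/\pi}$. The vector $G$ is standard Gaussian in $\R^p$, and $\theta=G/\norm{G}$. The letter $C$ denotes absolute constants. A random $p\times k$ matrix $\Gamma$ is an \emph{$(\epsilon,\delta)$-projection} if
\begin{equation}\label{def}
P\big[(1-\epsilon)\norm{x}\le\norm{x\Gamma}_1\le(1+\epsilon)\norm{x}\big]\ge1-\delta
\qquad\text{for every }x\in\R^p .
\end{equation}
Its entries may have any joint distribution. Let $k^*(p,\epsilon,\delta)$ be the smallest $k$ for which such a matrix exists. By adding zero columns, one exists for every larger $k$. Finally,
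\[
\ell=\ln(1/\delta),\qquad N=\ell/\epsilon^2 .
\]

The main result of this paper, Theorem \ref{main}, is the asymptotic formula for $k^*$ given in the abstract. The constant $\pi-2$ of Rojo and Nguyen cannot be improved when $p$ is much larger than $N$. For smaller $p$ it can be improved by exactly the factor $p/(N+p)$, until $k^*$ reaches $p$. From there on the constant stays at $\pi-3$, as long as $\ell=o(\epsilon p)$. We also prove non-asymptotic optimality results for $k\le p$, and obtain the best constant for each fixed $\epsilon$.

Section 2 recalls the Gaussian bound. Section 3 treats $k\le p$ and fixed $\epsilon$. Section 4 proves the formula for $k^*$ and shows that it can fail once $\epsilon p\to0$. Section 5 contains concluding remarks, and the technical proofs are in the Appendix.

\section{The $L_2$-$L_1$ Johnson-Lindenstrauss Lemma}

In our notation, Theorem 4.1 of \citep{RN} reads as follows.\footnote{Corollary 4.2 of \citep{RN} asserts the same bound for Achlioptas matrices. We do not use it, and it does not hold as stated. With $\pm1$ entries, a coordinate vector is always stretched by $1/\mu>1.25$.}

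\medskip
\noindent\textbf{Rojo and Nguyen version of the JL Lemma.} \textit{Let $0<\epsilon<1$, and let $s^*$ minimize $A(s)=2e^{-s\mu(1+\epsilon)+s^2/2}\Phi(s)$ over $s>0$. If $k\ge 2\ln n/(-\ln A(s^*))$, then a $p\times k$ standard Gaussian matrix divided by $k\mu$ is an $(\epsilon,2/n^2)$-projection.}
\medskip

We outline the argument in order to introduce the quantities needed later.

\noindent\textbf{Sketch of the proof.} The $L_1$ norm of the image of a unit vector is distributed as $W_k=(k\mu)^{-1}\sum_{i\le k}|Z_i|$. The Cram\'er rate function of $|Z|/\mu$ is
\[
I(y)=\sup_{s\in\R}\big\{s\mu y-\ln\big(2e^{s^2/2}\Phi(s)\big)\big\},\qquad y>0 .
\]
Chernoff's inequality bounds the two tails of $W_k$ by $e^{-kI(1\pm\epsilon)}$, and one checks that $I(1-\epsilon)\ge I(1+\epsilon)=-\ln A(s^*)$. \hfill$\Box$

\medskip
The two tails can be balanced by rescaling. The function $I$ is continuous, strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$, with $I(1)=0$. Hence there is a unique $c_\epsilon\in(\frac1{1+\epsilon},\frac1{1-\epsilon})$ such that
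\begin{equation}\label{J}
I\big(c_\epsilon(1-\epsilon)\big)=I\big(c_\epsilon(1+\epsilon)\big)=:J(\epsilon),
\end{equation}
and $J$ is continuous. Dividing the Gaussian matrix by $c_\epsilon k\mu$ gives
\begin{equation}\label{Jupper}
k^*(p,\epsilon,\delta)\le\lceil(\ell+\ln2)/J(\epsilon)\rceil .
\end{equation}
Since $\Var(|Z|/\mu)=\pi/2-1$, both $I(1+\epsilon)$ and $J(\epsilon)$ are asymptotic to $\epsilon^2/(\pi-2)$ as $\epsilon\to0$.

A second construction will be used. Let $m=\max(p,k)$, and let $H$ be the upper left $p\times k$ block of a uniformly distributed $m\times m$ orthogonal matrix. For a unit vector $x$, the vector $xH$ consists of $k$ coordinates of a uniform point on the unit sphere of $\R^m$. Therefore
\begin{equation}\label{haar}
\frac{\sqrt m}{k\mu}\norm{xH}_1\overset{D}{=}\frac{W_k}{R_m},
\qquad R_m=\Big(\frac1m\sum_{i\le m}Z_i^2\Big)^{1/2}.
\end{equation}
By Gaussian concentration,
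\begin{equation}\label{radius}
P\big[|R_m-1|>(1+r)/\sqrt m\big]\le2e^{-r^2/2},\qquad r>0 .
\end{equation}

The lower bounds start with the usual averaging step \citep{KMN}. Apply \eqref{def} to $x=\theta$, independent of $\Gamma$. If an $(\epsilon,\delta)$-projection with $k$ columns exists, then some \emph{fixed} $p\times k$ matrix $\Gamma_0$ satisfies
\begin{equation}\label{fixed}
P\big[\,|\norm{\theta\Gamma_0}_1-1|>\epsilon\,\big]\le\delta .
\end{equation}
For a Euclidean target, the singular value decomposition now reduces $\Gamma_0$ to a diagonal matrix. For an $L_1$ target there is no such reduction, and all configurations of columns must be considered.

\section{Optimality of orthogonal columns when $k\le p$}

For $k\le p$, let $U=\sum_{i\le k}|\theta_i|/(kE|\theta_1|)$. This variable is distributed as $\norm{xH}_1$ for a unit vector $x$, scaled to have mean one. The section rests on the following Lemma, proved in the Appendix from an inequality of Das Gupta \textit{et al.} \citep{DG}.

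\begin{lemma}\label{convex}
Let $k\le p$, let $\Gamma_0$ be a fixed $p\times k$ matrix, and let $a=E\norm{\theta\Gamma_0}_1$. Then, for every convex $\psi\colon\R\to\R$,
\[
E\psi(\norm{\theta\Gamma_0}_1)\ge E\psi(aU).
\]
\end{lemma}

\begin{thm}\label{exact}
Let $k\le p$, and let $\Gamma$ be a random $p\times k$ matrix.

\noindent a) If $E\norm{x\Gamma}_1=\norm{x}$ for all $x$, then for every convex $\psi\colon\R\to\R$,
\[
\sup_{\norm{x}=1}E\psi(\norm{x\Gamma}_1)\ge E\psi(U).
\]
Equality holds for the unbiased multiple of $H$.

\noindent b) If $\Gamma$ is an $(\epsilon,\delta)$-projection with $\epsilon<1$ and $0<\delta\le e^{-2}$, then some constant multiple of $H$ is an $(\epsilon+\eta,\ 17\delta\sqrt\ell/\eta)$-projection for every $\eta>0$.
\end{thm}

\noindent\textbf{Proof of Theorem \ref{exact}:} a) Take $\theta$ and $U$ independent of $\Gamma$, and let $a(\Gamma)=E[\norm{\theta\Gamma}_1\mid\Gamma]$, which has mean one. By Lemma \ref{convex} and Jensen's inequality, the supremum is at least
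\[
E\psi(\norm{\theta\Gamma}_1)\ge E\psi(a(\Gamma)U)\ge E\psi(U).
\]

b) Take $\Gamma_0$ as in \eqref{fixed}, and put $T=\norm{\theta\Gamma_0}_1$ and $a=ET$. Since $\norm{G}$ and $\theta$ are independent, $\norm{\theta_1}_{L_q}/E|\theta_1|\le\norm{Z}_{L_q}/\mu$. Minkowski's inequality then gives $\norm{T}_{L_q}\le a\norm{Z}_{L_q}/\mu$. In particular $a\le2+\sqrt\delta\,a/\mu$, so $a\le4$. Let $\psi(y)=(|y-1|-\epsilon)_+$. By Lemma \ref{convex}, H\"older's inequality and $\norm{Z}_{L_\ell}\le\sqrt\ell$,
\[
\eta\,P[|aU-1|>\epsilon+\eta]\le E\psi(T)\le\delta^{1-1/\ell}\norm{1+T}_{L_\ell}
\le e\delta\big(1+4\sqrt\ell/\mu\big).
\]
The last expression is at most $17\delta\sqrt\ell$, because $\ell\ge2$. \hfill$\Box$

\medskip
For fixed $\epsilon$ and large $p$, it follows that the rescaling in \eqref{Jupper} is the only first-order improvement that the bound of Rojo and Nguyen admits.

\begin{cor}\label{fixedeps}
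Fix $0<\epsilon<1$. If $\delta\to0$ and $\ell=o(p)$, then
\[
k^*(p,\epsilon,\delta)=(1+o(1))\,\ell/J(\epsilon).
\]
\end{cor}

\noindent\textbf{Proof of Corollary \ref{fixedeps}:} The upper bound is \eqref{Jupper}. Fix $0<\gamma<1$, and suppose that along some sequence there are $(\epsilon,\delta)$-projections with $k=\lfloor\gamma\ell/J(\epsilon)\rfloor$ columns. Eventually $k\le p$. Fix $\eta>0$ so small that $\epsilon'=\epsilon+4\eta<1$ and $\gamma J(\epsilon')<J(\epsilon)$. By \eqref{radius}, eventually $P[|R_p-1|>\eta]\le\delta$. Theorem \ref{exact}b and \eqref{haar} therefore give $c>0$ with
\[
P\big[W_k\notin[c(1-\epsilon'),c(1+\epsilon')]\big]\le\delta^{1-o(1)} .
\]
If $c\le c_{\epsilon'}$, this event contains $\{W_k>c_{\epsilon'}(1+\epsilon')\}$. Otherwise it contains $\{W_k<c_{\epsilon'}(1-\epsilon')\}$. By Cram\'er's theorem and \eqref{J}, each of these has probability $e^{-k(J(\epsilon')+o(1))}$. Hence $\gamma J(\epsilon')\ge J(\epsilon)$, a contradiction. \hfill$\Box$

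\section{The smallest target dimension}

When $k>p$ the columns cannot be orthogonal, and Lemma \ref{convex} is not available. We now give a different argument, which covers $k\le p$ and $k>p$ together.

Let $u_1,\dots,u_k$ be unit vectors in $\R^p$, let $w_i\ge0$ with $\sum w_i=1$, and let $b\ge0$. Define
\begin{equation}\label{F}
S(x)=\sum_iw_i|\ip{u_i}{x}|,\quad
F(x)=S(x)-\frac b2\Big(1+\frac{\norm{x}^2}{p}\Big),\quad
M=\sum_iw_i\,u_i\otimes u_i .
\end{equation}
Two Lemmas are needed, and both are proved in the Appendix. The first says that the variance of $F(G)$ cannot come from a rare event, whatever the vectors and weights.

\begin{lemma}\label{moments}
If $0\le b\le4$ and $q\ge2$, then $\norm{F(G)}_{L_q}\le Cq^2\norm{F(G)}_{L_2}$.
\end{lemma}

This is related to the second order concentration of Bobkov, Chistyakov and G\"otze \citep{BCG}, which Buchweitz \citep{Buchweitz} applied to analogues of $S$ defined by log-concave densities. The second Lemma is a moderate deviation counterpart of Chatterjee's principle \citep{Chatterjee} that a function of Gaussians with a small Hessian is nearly Gaussian.

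\begin{lemma}\label{tail}
Consider a sequence of $C^2$ functions $f$ of standard Gaussian vectors, of any dimensions, with variance $\sigma^2>0$ and $\norm{\nabla^2f}_{op}\le K$ everywhere. If $z\to\infty$ and $Kz/\sigma\to0$, then
\[
P[f-Ef\ge z\sigma]\ge\exp\big(-(1+o(1))z^2/2\big).
\]
\end{lemma}

\begin{thm}\label{main}
Let $\epsilon\to0$ and $\delta\to0$, with $\ell=o(\epsilon p)$. Then $k^*(p,\epsilon,\delta)=(1+o(1))\kappa$, where
\begin{equation}\label{kappa}
\kappa=\max\Big\{(\pi-2)\frac{Np}{N+p},\ (\pi-3)N\Big\}.
\end{equation}
The upper bound is attained by a constant multiple of $H$.
\end{thm}

The hypothesis on $p$ holds automatically when $p$ is at least a constant multiple of $N$. It also allows $\kappa/p\to\infty$ at any rate $o(1/\epsilon)$.

\medskip
\noindent\textbf{Proof of Theorem \ref{main}:} Define
\[
v(k)=\frac{\pi-2}{k}-\frac1{\max(p,k)},\qquad\text{so that}\qquad
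k\,v(k)=\pi-3+\Big(1-\frac kp\Big)_+ .
\]
Then $v(\kappa)=1/N$, and $k\,v(k)$ is nonincreasing. Also $(\pi-3)N\le\kappa\le(\pi-2)N$. The inequalities below are understood to hold sufficiently far along the sequence of parameters.

\medskip
\noindent\textit{Upper bound.} Fix $\gamma>1$ and let $k=\lceil\gamma\kappa\rceil$, so that $v=v(k)\le1/(\gamma N)$. Use the multiple of $H$ in \eqref{haar}. As $m\ge k$, \eqref{radius} gives $|R_m-1|=O(\epsilon)$ outside an event of probability $\delta^2$. Outside that event, $|W_k/R_m-1|>\epsilon$ implies $|D|\ge\epsilon-O(\epsilon^2)$, where
\[
D=W_k-\frac{1+R_m^2}{2}
=\sum_{i\le m}\Big(\mathbf 1_{\{i\le k\}}\frac{|Z_i|/\mu-1}{k}-\frac{Z_i^2-1}{2m}\Big).
\]
Since $\mathrm{Cov}(|Z|/\mu,Z^2)=1$,
\[
\Var D=\frac{\pi/2-1}{k}+\frac1{2m}-\frac1m=\frac v2 .
\]
The summands are independent, centered and subexponential, with scale $O(1/k)$ for $i\le k$ and $O(1/m)$ for $i>k$. Thus $\ln Ee^{sD}=s^2v/4+O(|s|^3/k^2)$ for $s=o(k)$. Chernoff's inequality with $s=\pm2\epsilon/v$ bounds the failure probability by
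\[
\delta^2+2e^{-(1-o(1))\epsilon^2/v}\le\delta^2+2\delta^{\gamma-o(1)}\le\delta .
\]

\noindent\textit{Lower bound.} Fix $0<\gamma<1$ and let $k=\lfloor\gamma\kappa\rfloor$, so that $v(k)\ge1/(\gamma N)$. Suppose that \eqref{fixed} holds along a subsequence. Write $\norm{x\Gamma_0}_1=\sqrt p\,S(x)/b$, with $b>0$ and $S$ as in \eqref{F}. We will smooth $F$ and condition on a few directions, so that its Hessian becomes small while its variance stays large. Lemma \ref{tail} will then give a contradiction.

\medskip
\noindent\textit{Step 1: moments of $F$.} Let $R=\norm{G}/\sqrt p$. By \eqref{fixed}, $|S(G)-bR|\le\epsilon bR$ with probability at least $1-\delta$. In particular $P[S(G)\ge b/2]\ge1/2$. Since $ES(G)=\mu$, this gives $b\le4$. Moreover,
\[
F(G)=S(G)-bR-b(R-1)^2/2 ,
\]
and $(R-1)^2=O(\ell/p)=o(\epsilon)$ with probability at least $1-\delta$. Therefore
\begin{equation}\label{Ftail}
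P[|F(G)|>\epsilon_1]\le2\delta,\qquad\text{where }\epsilon_1=(1+o(1))b\epsilon .
\end{equation}
It follows that $\norm{F(G)}_{L_2}\le\epsilon_1+(2\delta)^{1/4}\norm{F(G)}_{L_4}$. By Lemma \ref{moments}, the last term can be absorbed on the left, and then
\begin{equation}\label{Fmom}
\norm{F(G)}_{L_q}\le Cq^2\epsilon,\qquad q\ge2 .
\end{equation}
Since $EF(G)=\mu-b$, we have $b=\mu+O(\epsilon)$. For the convex function $\psi(y)=(|y|-\epsilon_1)_+$, H\"older's inequality gives
\begin{equation}\label{small}
E\psi(F(G))\le(2\delta)^{1-1/\ell}\norm{F(G)}_{L_\ell}\le C\epsilon\,\delta\,\ell^2 .
\end{equation}

\noindent\textit{Step 2: the largest eigenvalues of $M$ have a small sum.} Both $k$ and $p$ are of larger order than $\ell/\epsilon$. We can therefore choose integers $d$ with
\begin{equation}\label{d}
\ell/\epsilon=o(d),\qquad d=o(\min(k,p)).
\end{equation}
Let $V$ be spanned by $d$ orthonormal eigenvectors for the $d$ largest eigenvalues of $M$, and let $\Pi$ be the orthogonal projection onto $V$. Since $\tr M=1$, the norm of $M$ on $V^\perp$ is at most $1/d$. Put $\alpha_i=\norm{\Pi u_i}^2$ and $\tau=\sum w_i\alpha_i>0$. We claim that $\tau\to0$.

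Let $s=\sqrt{\ell/(4d)}$, which tends to $0$. Let $G_s$ be centered Gaussian with covariance $\mathrm{Id}+s\Pi$. Its density $\rho$ with respect to the law of $G$ satisfies
\[
\norm{\rho(G)}_{L_2}=(1-s^2)^{-d/4}\le e^{s^2d/2}=\delta^{-1/8}.
\]
By \eqref{Ftail}, \eqref{Fmom} and H\"older's inequality,
\[
|EF(G_s)|\le\epsilon_1+\delta^{-1/8}(2\delta)^{1/4}\norm{F(G)}_{L_4}=O(\epsilon).
\]
On the other hand,
\[
EF(G_s)-EF(G)=\mu\sum_iw_i\big(\sqrt{1+s\alpha_i}-1\big)-\frac{bsd}{2p}
\ge s\Big(\frac{\mu\tau}{3}-\frac{2d}{p}\Big).
\]
Hence $\tau=O(\sqrt{d/N}+d/p)$, and the claim follows from \eqref{d}.

\medskip
\noindent\textit{Step 3: smoothing and conditioning.} Fix $t\in(0,1)$. Let
\[
\widetilde F(x)=EF(\sqrt t\,x+\sqrt{1-t}\,G),\qquad h(y)=E|\sqrt t\,y+\sqrt{1-t}\,Z| .
\]
Every derivative of $h$ of positive order is bounded. For $g\in V$, put $\xi_i=\ip{u_i}{g}$ and $a_i=u_i-\Pi u_i$. Consider the function
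\[
f_g(y)=\widetilde F(g+y)=\sum_iw_ih(\xi_i+\ip{a_i}{y})-\frac{bt}{2p}\norm{y}^2+\text{const},
\qquad y\in V^\perp,
\]
where $V^\perp$ carries the standard Gaussian measure. Since $\sum w_i\,a_i\otimes a_i$ is the restriction of $M$ to $V^\perp$,
\begin{equation}\label{hess}
\norm{\nabla^2f_g}_{op}\le\frac{\sup|h''|}{d}+\frac4p=O(1/d).
\end{equation}
Call $g$ \emph{good} if $\sum w_i\xi_i^2\le2\tau$. By Markov's inequality, $\Pi G$ is good with probability at least $1/2$.

\medskip
\noindent\textit{Step 4: the conditional variance.} We claim that for every $\eta>0$, one can fix $t$ so that
\begin{equation}\label{var}
\sigma_g^2:=\Var f_g\ge(1-\eta)\,\mu^2v(k)/2\qquad\text{for all good }g .
\end{equation}
Let $He_r$ be the monic Hermite polynomials for the standard Gaussian law, and let $c_j=E[|Z|\,He_{2j}(Z)]$. Then
\begin{equation}\label{hermite}
c_1=\mu,\qquad c_2=-\mu,\qquad
\sum_{j\ge2}\frac{c_j^2}{(2j)!}=1-\mu^2-\frac{\mu^2}{2}=\frac{\mu^2}{2}(\pi-3).
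\end{equation}
The Hermite expansion of $f_g$ gives $\sigma_g^2=\sum_{r\ge1}\norm{E\nabla^rf_g}_{HS}^2/r!$. Define
\[
T_j=\sum_iw_i\,E\big[h^{(2j)}(\xi_i+\norm{a_i}Z)\big]\,a_i^{\otimes2j}.
\]
Then $E\nabla^2f_g=T_1-(bt/p)\mathrm{Id}_{V^\perp}$, and $E\nabla^{2j}f_g=T_j$ for $j\ge2$.

Regard $T_j$ as a symmetric operator on $(V^\perp)^{\otimes j}$. Its rank is at most $k$, so
\[
\norm{T_j}_{HS}^2\ge(\tr T_j)^2/k .
\]
This is the argument behind Welch's bound \citep{Welch}, and it does not require the coefficients in $T_j$ to have the same sign. The trace equals $\sum_iw_i\chi_j(\xi_i,\norm{a_i})$, where $\chi_j(\xi,r)=r^{2j}Eh^{(2j)}(\xi+rZ)$. The function $\chi_j$ is Lipschitz on $\R\times[0,1]$, and $\chi_j(0,1)=E[h(Z)He_{2j}(Z)]=t^jc_j$. For good $g$,
\[
\sum_iw_i\big(|\xi_i|+1-\norm{a_i}\big)\le\sqrt{2\tau}+\tau\to0 .
\]
Thus $\tr T_j=t^jc_j+o(1)$ for each fixed $j$, uniformly over good $g$. Since $b\to\mu$ and $d=o(p)$, we also have
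\begin{align*}
\norm{E\nabla^2f_g}_{HS}^2&=\norm{T_1}_{HS}^2-\frac{2bt}{p}\tr T_1+\frac{b^2t^2(p-d)}{p^2}\\
&\ge t^2\mu^2\Big(\frac{1-o(1)}{k}-\frac{1+o(1)}{p}\Big).
\end{align*}
We use this bound when $k\le p$, and the bound $0$ otherwise. For any fixed $j_0$ we obtain
\[
k\sigma_g^2\ge\frac{t^2\mu^2}{2}\Big(1-\frac kp\Big)_++\sum_{j=2}^{j_0}\frac{t^{2j}c_j^2}{(2j)!}-o(1).
\]
By \eqref{hermite} and the formula for $k\,v(k)$, taking $j_0$ large and $t$ close to $1$ proves \eqref{var}.

\medskip
\noindent\textit{Step 5: the contradiction.} Fix $\eta>0$ with $(1-\eta)/\sqrt\gamma\ge1+2\eta$, choose $t$ as in Step 4, and put $z=\sqrt{2(1-\eta)\ell}$. For good $g$, \eqref{var} and $v(k)\ge1/(\gamma N)$ give
\[
z\sigma_g\ge(1-\eta)\mu\epsilon/\sqrt\gamma\ge\epsilon_1+\eta\mu\epsilon,
\qquad
\frac{z}{d\,\sigma_g}=O\Big(\frac{\ell}{\epsilon d}\Big)\to0 .
\]
By \eqref{hess}, Lemma \ref{tail} applies to whichever of $\pm f_g$ has nonnegative mean. Hence
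\[
P[|f_g|\ge\epsilon_1+\eta\mu\epsilon]\ge\delta^{1-\eta+o(1)} .
\]
This is uniform over good $g$, because it holds for every sequence of them. Finally, by Jensen's inequality and Step 3,
\[
E\psi(F(G))\ge E\psi(\widetilde F(G))\ge\tfrac12\eta\mu\epsilon\,\delta^{1-\eta+o(1)} .
\]
This contradicts \eqref{small}. \hfill$\Box$

\subsection{An improvement when $\epsilon p\to0$}

Theorem \ref{main} allows $\epsilon p$ to tend to infinity arbitrarily slowly, provided $\delta$ tends to zero slowly enough. The next example, proved in the Appendix, shows that the constant $\pi-3\approx0.142$ can be beaten as soon as $\epsilon p$ tends to zero. Thus the scale $1/\epsilon$ in the hypothesis on $p$ is the correct one. The example is built from mutually unbiased bases.

\begin{prop}\label{mub}
Let $p\to\infty$ through powers of $4$, let $\epsilon p\to0$, and let $\delta=\sqrt{\epsilon p}$. Then
\[
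k^*(p,\epsilon,\delta)\le\big(\pi-\tfrac{37}{12}+o(1)\big)N,\qquad\text{where }\pi-\tfrac{37}{12}\approx0.058 .
\]
\end{prop}

\section{Concluding remarks}

To treat all pairs among $n$ points, Rojo and Nguyen follow Achlioptas \citep{Achlioptas} and take $\delta=2/n^{2+\beta}$ with $\beta>0$. With this choice, the bounds compare as follows as $n\to\infty$.
\begin{itemize}
\item[(i)] Rojo and Nguyen \citep{RN}: $k\ge(2+\beta)\ln n/I(1+\epsilon)$ is sufficient.
\item[(ii)] Corollary \ref{fixedeps}: for fixed $\epsilon$ and $\ln n=o(p)$, the smallest $k$ is asymptotic to $(2+\beta)\ln n/J(\epsilon)$.
\item[(iii)] Theorem \ref{main}: for $\epsilon\to0$ and $\ln n=o(\epsilon p)$, the smallest $k$ is asymptotic to \eqref{kappa} with $N=(2+\beta)\epsilon^{-2}\ln n$. In particular, the threshold at which $L_2$-$L_1$ RP begins to reduce the dimension is $p\sim(\pi-3)N$.
\end{itemize}
Table \ref{table} illustrates the effect of $p$. Its last three columns are leading terms, not finite-sample guarantees.

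\begin{table}[!ht]
\caption{The bound in Table 2 of \citep{RN} and the leading term $\kappa$ in (iii), for $\epsilon=0.1$ and $\beta=1$.}
\label{table}
\begin{center}
\begin{tabular}{|r|r|r|r|r|}
\hline
$n$ & Rojo and Nguyen & $\kappa$, $p=\infty$ & $\kappa$, $p=10000$ & $\kappa$, $p=2000$\\
\hline
50 & 1398 & 1340 & 1199 & 844\\
100 & 1645 & 1577 & 1386 & 933\\
500 & 2220 & 2128 & 1794 & 1102\\
1000 & 2468 & 2366 & 1960 & 1162\\
\hline
\end{tabular}
\end{center}
\end{table}

Our lower bounds concern the guarantee \eqref{def}, which is the one studied in \citep{RN}. They do not address nonlinear maps, or maps chosen after seeing the data. Within this setting, two questions remain. We do not know whether a multiple of $H$ minimizes the failure probability exactly for all $k\le p$, as it does every convex loss. We also do not know whether the hypothesis $\ell=o(\epsilon p)$ can be relaxed to the pair of conditions $\ell=o(p)$ and $N=o(p^2)$.

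\appendix
\section{Proofs}

\noindent\textbf{Proof of Lemma \ref{convex}:} The case $k=1$ is an identity. For $k\ge2$ we use the following extension of \v{S}id\'ak's inequality, which is Theorem 2.1 of \citep{DG}.

\begin{quote}
\textit{Let $\Sigma$ be a $k\times k$ positive definite matrix. For $\lambda\in[0,1]$, obtain $\Sigma_\lambda$ by multiplying the off-diagonal entries of its last row and column by $\lambda$. Let $Y$ have density $(\det\Sigma_\lambda)^{-1/2}f(y\Sigma_\lambda^{-1}y^T)$, with $f$ fixed. If $\mathcal C\subset\R^{k-1}$ is convex and symmetric about the origin and $r\ge0$, then $P[(Y_1,\dots,Y_{k-1})\in\mathcal C,\ |Y_k|\le r]$ is nondecreasing in $\lambda$.}
\end{quote}

By continuity, we may assume that the columns $v_1,\dots,v_k$ of $\Gamma_0$ are linearly independent. Let $X$ be uniform on the shell $1\le\norm{x}\le1+\eta$. The vector $(\ip{v_i}{X})_{i\le k}$ has a density of the stated form, where $\Sigma$ is the Gram matrix of the columns and $f$ does not depend on them. Since $k\le p$, there is a vector $v_k'$ of the same length as $v_k$ that is orthogonal to $v_1,\dots,v_{k-1}$. Replacing $v_k$ by $v_k'$ changes $\Sigma_1$ into $\Sigma_0$.

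Put $T=\sum_{i<k}|\ip{v_i}{X}|$, $Y=|\ip{v_k}{X}|$ and $Y'=|\ip{v'_k}{X}|$. The quoted theorem gives $P[T\le s,Y\le r]\ge P[T\le s,Y'\le r]$ for all $s$ and $r$. We pass from this to convex functions in the classical way \citep{Tchen}. For every $c$,
\[
E(c-T-Y)_+=\int_{\R}P[T\le s,\ Y\le c-s]\,ds\ge E(c-T-Y')_+ .
\]
Also $EY=EY'$. On a bounded interval, $\psi$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(c-\cdot)_+$. Hence $E\psi(T+Y)\ge E\psi(T+Y')$. Letting $\eta\to0$ gives the same inequality with $\theta$ in place of $X$.

Apply this replacement to each column in turn. The columns become mutually orthogonal and keep their lengths, so
\[
E\psi(\norm{\theta\Gamma_0}_1)\ge E\psi\Big(\sum_{i\le k}\norm{v_i}\,|\theta_i|\Big).
\]
The right side is a convex and permutation invariant function of the lengths. It therefore does not increase when each length is replaced by their average, and it then equals $E\psi(aU)$. \hfill$\Box$

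\medskip
The next two proofs use a standard Brownian motion $B$ and the representation
\begin{equation}\label{ito}
f(B_1)-Ef(B_1)=\int_0^1\ip{y_r(B_r)}{dB_r},\qquad y_r(x)=E\nabla f(x+\sqrt{1-r}\,G).
\end{equation}
Here $G$ has the dimension of $B$. For the functions considered, \eqref{ito} follows from It\^o's formula applied to the heat extension of $f$.

\medskip
\noindent\textbf{Proof of Lemma \ref{moments}:} Let $\sigma^2=\Var F(G)$. It suffices to show that $\norm{F(G)-EF(G)}_{L_q}\le Cq^2\sigma$. Put $e_j=\sum_{i,i'}w_iw_{i'}\ip{u_i}{u_{i'}}^{2j}$, which is nonincreasing in $j$. With $c_j$ as in \eqref{hermite}, the Hermite expansion gives
\begin{equation}\label{varF}
\sigma^2=\frac12\norm{\mu M-\frac bp\mathrm{Id}}_{HS}^2+\sum_{j\ge2}\frac{c_j^2}{(2j)!}\,e_j .
\end{equation}
Thus $e_2\le C\sigma^2$. Also $e_2\ge e_1^2=\norm{M}_{HS}^4\ge p^{-2}$, so $1/p\le C\sigma$. The first term of \eqref{varF} now shows that $\norm{M}_{op}\le C\sigma$. The derivative of $|y|$ has modulus one, so $\sum_{j\ge1}2j\,c_j^2/(2j)!=1$. Therefore
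\[
E\norm{\nabla F(G)}^2=\norm{\mu M-\frac bp\mathrm{Id}}_{HS}^2+\sum_{j\ge2}\frac{2j\,c_j^2}{(2j)!}\,e_j
\le2\sigma^2+e_2\le C\sigma^2 .
\]

Use \eqref{ito} with $f=F$, and put $Y_r=\norm{y_r(B_r)}$. By Jensen's inequality, $\norm{Y_r}_{L_2}\le C\sigma$. The Jacobian of $y_r$ at $x$ is
\[
\sum_i\frac{2w_i}{\sqrt{1-r}}\,\phi\Big(\frac{\ip{u_i}{x}}{\sqrt{1-r}}\Big)u_i\otimes u_i-\frac bp\mathrm{Id}.
\]
Its operator norm is at most $\norm{M}_{op}/\sqrt{1-r}+4/p\le C\sigma/\sqrt{1-r}$. Gaussian concentration then gives $\norm{Y_r}_{L_q}\le C\sigma\sqrt{q/(1-r)}$.

For $j\ge0$, let $\Delta_j$ be the part of the integral \eqref{ito} over $\mathcal I_j=[1-2^{-j},1-2^{-j-1}]$. We use the It\^o isometry and the Burkholder-Davis-Gundy inequality, whose constant for continuous martingales is $O(\sqrt q)$ \citep{CK}. They give
\[
\norm{\Delta_j}_{L_2}\le C\sigma2^{-j/2},\qquad
\norm{\Delta_j}_{L_{2q}}\le C\sqrt q\Big(\int_{\mathcal I_j}\norm{Y_r}_{L_{2q}}^2dr\Big)^{1/2}\le Cq\sigma .
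\]
Interpolating between the two by H\"older's inequality,
\[
\norm{\Delta_j}_{L_q}\le Cq\sigma\,2^{-j/(2(q-1))}.
\]
The sum over $j$ is at most $Cq^2\sigma$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{tail}:} Assume that $Ef=0$, and use \eqref{ito}. Each $y_r$ is $K$-Lipschitz. For a path $\omega$, let
\[
Q(\omega)=\Big(\int_0^1\norm{y_r(\omega_r)}^2dr\Big)^{1/2},
\qquad\text{and put}\quad
q_0=\Big(\int_0^1\big(E\norm{y_r(B_r)}\big)^2dr\Big)^{1/2}.
\]
Then $EQ(B)^2=\sigma^2$. The triangle inequality in $L_2[0,1]$ and the Gaussian Poincar\'e inequality give
\[
E(Q(B)-q_0)^2\le\int_0^1\Var\norm{y_r(B_r)}\,dr\le K^2 .
\]
Hence $|\sigma-q_0|\le K$. Since $K/\sigma\to0$, we get $Q(B)/\sigma\to1$ in probability.

Fix $a>1$ and let $s=az/\sigma$, so that $Ks\to0$. The drift $sy_r$ has linear growth, so Girsanov's theorem applies \citep[Section 3.5]{KS}. Thus
\[
\Lambda=\exp\big(sf(B_1)-s^2Q(B)^2/2\big)
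\]
is the density of a probability $\widetilde P$ under which $\widetilde B_r=B_r-s\int_0^ry_u(B_u)\,du$ is a Brownian motion. We have $\sup_r\|B_r-\widetilde B_r\|\le sQ(B)$, and therefore
\[
|Q(B)-Q(\widetilde B)|\le Ks\,Q(B).
\]
Consequently $Q(B)/\sigma\to1$ in $\widetilde P$-probability as well, and $\widetilde EQ(B)^2\le\sigma^2/(1-Ks)^2$. In the identity
\[
f(B_1)=\int_0^1\ip{y_r(B_r)}{d\widetilde B_r}+sQ(B)^2 ,
\]
the integral has second moment $O(\sigma^2)$ under $\widetilde P$. Since $z\to\infty$, it follows that $f(B_1)/(z\sigma)\to a$ and $z^{-2}\ln\Lambda\to a^2/2$ in $\widetilde P$-probability. The event $\{f(B_1)\ge z\sigma,\ \ln\Lambda\le a^3z^2/2\}$ thus has $\widetilde P$-probability $1-o(1)$. Its $P$-probability is then at least $(1-o(1))e^{-a^3z^2/2}$. As $a>1$ was arbitrary, the Lemma follows. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{mub}:} When $p$ is a power of $4$, there are $p/2+1$ orthonormal bases of $\R^p$ such that vectors from different bases have inner product $\pm p^{-1/2}$ \citep{CS,CCKS}. In \eqref{F}, take these $k_0=p^2/2+p$ vectors with equal weights, and take $b=\mu$. Let $R=\norm{G}/\sqrt p$ and $Y=S(G)/R=\sqrt p\,S(\theta)$. Then $Y$ is independent of $R$.

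For standard Gaussians $Z,Z'$ with correlation $\rho$,
\[
\mu^{-2}E|ZZ'|=\sqrt{1-\rho^2}+\rho\arcsin\rho=1+\rho^2/2+\rho^4/24+O(\rho^6).
\]
Each vector is orthogonal to $p-1$ others and has inner product $\pm p^{-1/2}$ with $p^2/2$ others. Since $EY^2=ES(G)^2$,
\[
k_0\,EY^2/\mu^2=k_0+\frac p4+\frac\pi2-1+\frac1{48}+O(1/p).
\]
Also $EY=\mu/ER$, and Stirling's formula gives $(ER)^{-2}=1+\frac1{2p}+\frac1{8p^2}+O(p^{-3})$. Thus
\[
k_0\,(EY)^2/\mu^2=k_0+\frac p4+\frac12+\frac1{16}+O(1/p).
\]
Subtracting, we find $\Var(Y/EY)=(c+o(1))/(2k_0)$, where $c=\pi-37/12$.

Here $M=\mathrm{Id}/p$, $EF(G)=0$ and $e_2=3/(2k_0)$. By \eqref{varF} and Lemma \ref{moments}, $\norm{F(G)}_{L_4}=O(1/p)$. By independence and $\norm{R}_{L_4}\ge1$,
\[
\norm{Y-\mu}_{L_4}\le\norm{R(Y-\mu)}_{L_4}=\norm{F(G)+\mu(R-1)^2/2}_{L_4}=O(1/p).
\]
So the standardized third absolute moment of $Y$ is bounded.

Fix $\gamma>1$ and let $r=\lceil\gamma cN/k_0\rceil$. Since $N/k_0\ge\ell/(\epsilon p)^2$, we have $r^{-1/2}=O(\delta^2)$ and $rk_0\sim\gamma cN$. Let the columns of $\Gamma$ consist of $r$ independent uniformly random rotations of the $k_0$ vectors, multiplied by $\sqrt p/(rk_0EY)$. For every unit vector $x$, $\norm{x\Gamma}_1$ is the average of $r$ independent copies of $Y/EY$. Its variance is $(1+o(1))/(2\gamma N)$. By the Berry-Esseen theorem,
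\[
P\big[\,|\norm{x\Gamma}_1-1|>\epsilon\,\big]\le\delta^{\gamma-o(1)}+O(\delta^2),
\]
which is eventually at most $\delta$. \hfill$\Box$

\end{document}
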